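\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\boldsymbol{\beta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{An elementary identifiability proof for the skew-$t$ single-index mixed-effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the identifiability theorem of Liu, Pati and Bandyopadhyay for a single-index model with skewed random effects and heavy-tailed residuals. The original proof recovers the skewness from a cubic equation, using a computer check to show that the real root is unique. We recover it from a linear equation: the covariance of one response with the absolute centered difference of two responses is a positive multiple of the skewness. The proof starts from the definition of the model and uses no property of the skew-$t$ density and no third moment. It needs one tooth per subject and applies to every real degree of freedom $\nu>2$, which includes the original range $\nu\in\{4,\dots,100\}$.
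\end{abstract}

\noindent\textbf{Keywords:} Identifiability, Single-Index Model, Skew-$t$ Distribution, Random Effects

\section{Introduction}\label{sec:intro}

Periodontal disease is assessed through two measurements on each tooth, pocket depth (PD) and clinical attachment level (CAL). The two are correlated, skewed and heavy-tailed. \citet{liu2025} model them jointly by a monotone single-index mean, a skew-$t$ (ST) random intercept and Student-$t$ residuals. Their Theorem~1 states that the distribution of the responses determines every parameter of this model.

Their proof meets three difficulties. First, the skewness $\delta$ is entangled with the scale in the moments of a single response. Eliminating the scale between the second and third moments leaves a cubic in $\delta$. The sign of one coefficient is checked by computer for $\nu=4,\dots,100$, and Cardano's formula then gives the root. Second, the passage from one response to the mixed model relies on cited results about linear transformations and covariance matrices of ST vectors. Third, the index vector is identified by iterating a functional equation and taking a limit.

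The first two difficulties disappear when PD and CAL are used together. Subtracting one from the other cancels the random intercept, but it keeps the latent scale that the intercept shares with the residuals. A large absolute difference therefore signals a large latent scale, which shifts the intercept in the direction of $\delta$. One covariance measures this shift. For the third difficulty, it is enough to compare the mean at two points.

The note makes the following contributions:
\begin{enumerate}[(1)]
\item Once $\nu$ is read off from the moments that are finite, the residual scale, the skewness and the variance component of the intercept each solve one linear equation (Lemma~\ref{lem:errors}).
\item The resulting proof of the full theorem is self-contained. It uses only independence, sign symmetry, monotonicity and the Gamma integral.
\item The same proof covers all real $\nu>2$. This is the support of the prior that \citet{liu2025} place on $\nu$, a prior under which the integers have probability zero.
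\end{enumerate}

\subsection{Literature Review}

The ST distribution used here is that of \citet{azzalini2003}. Mixed models built on it were developed by \citet{lachos2010}, and the centered version by \citet{schumacher2021}. Apart from \citet{liu2025}, the closest work is that of \citet{chen2026}. Their Lemma~1 identifies a standardized ST vector for $\nu>2$ by showing that the ratio of the right and left tail constants of a projection is strictly monotone in its asymmetry parameter. They also show that the Pearson skewness is strictly monotone in the shape parameter when $\nu>3$. Either result could replace the computer check, and the first would also give the range $\nu>2$. Both routes invert a nonlinear function of the skewness, obtained from tail asymptotics or from third moments. Our argument avoids that step.

For the mean, \citet{lin2007} proved identifiability of single-index models with a continuous link, and \citet{liu2025} follow their iteration. \citet[Proposition~5.1 of the arXiv version]{balabdaoui2019} treat non-constant monotone links. Our Lemma~\ref{lem:index} is thus a known fact. The idea of its proof, that distinct unit vectors rank some pair of points in opposite orders, is familiar from rank estimation \citep{han1987}.

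Several other ingredients are borrowed. Recovering the fixed effects from the mean, and $\nu$ from the finiteness of moments, follows \citet{liu2025}. Separating variance components through paired measurements goes back at least to \citet{grubbs1948}, and relating the size of a paired difference to the level of the measurements is a standard diagnostic \citep{bland1999}. What we add is the use of that relation, in the exact form \eqref{eq:delta}, to identify the skewness. None of the results cited above is used in the proof.

Section~\ref{sec:method} states the model and the theorem, Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:conclusion} closes with some remarks on its scope.

\section{Methodology}\label{sec:method}

\subsection{The Single-Index Mixed-Effects Model}

Consider a subject with $n\ge1$ teeth and covariate vectors $X_1,\dots,X_n$ in a set $S\subset\mathbb{R}^p$. Write $m(X)=g^\star(\bb^\top X)$. The model of \citet{liu2025} is
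\begin{equation}\label{eq:model}
Y_j^P=m(X_j)+b+\epsilon_j^P,\qquad Y_j^C=a\,m(X_j)+b+\epsilon_j^C,\qquad j=1,\dots,n,
\end{equation}
where the intercept $b$ and the vector $\boldsymbol{\epsilon}$ of all $2n$ residuals satisfy
\begin{equation}\label{eq:law}
\begin{pmatrix}b\\ \boldsymbol{\epsilon}\end{pmatrix}\sim
\operatorname{ST}_{2n+1}\left[
\begin{pmatrix}h(\nu)\delta\\ \mathbf{0}\end{pmatrix},
\begin{pmatrix}d^2&\mathbf{0}^\top\\ \mathbf{0}&\sigma^2\mathbf{I}_{2n}\end{pmatrix},
\begin{pmatrix}\delta\\ \mathbf{0}\end{pmatrix},\nu\right],
\qquad
h(\nu)=-\sqrt{\frac{\nu}{\pi}}\,\frac{\Gamma((\nu-1)/2)}{\Gamma(\nu/2)}.
\end{equation}
As in that paper, $\operatorname{ST}_k(\boldsymbol{\mu},\boldsymbol{\Omega},\boldsymbol{\delta},\nu)$ is by definition the law of
\begin{equation}\label{eq:def}
\boldsymbol{\mu}+U^{-1/2}\left(\boldsymbol{\delta}|Z_0|+\mathbf{N}\right),
\end{equation}
where $Z_0\sim\mathcal{N}(0,1)$, $\mathbf{N}\sim\mathcal{N}_k(\mathbf{0},\boldsymbol{\Omega})$ and $U$ are independent, and $U$ is Gamma with shape and rate $\nu/2$. The slope $a$ and the skewness $\delta$ are real numbers. The residual scale satisfies $\sigma>0$, as it must for the responses to have a density, and $d\ge0$.

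\subsection{Identifiability of the Model}

The parameters are \emph{identifiable} if two values of $(g^\star,\bb,a,\nu,\sigma^2,\delta,d^2)$ must coincide whenever they give the same law of the responses for all covariates in $S$. Equality of links means equality on the index range $\{\bb^\top X:X\in S\}$, since no other values of $g^\star$ enter \eqref{eq:model}. This range is $[-1,1]$ when $S$ is the closed unit ball.

The conditions of \citet{liu2025} are:
\begin{enumerate}[label=(A\arabic*)]
\item $S$ is bounded and convex, and its interior is nonempty.
\item $g^\star$ is continuous and increasing.
\item $\|\bb\|=1$ in the Euclidean norm.
\item $\nu\in\{4,5,\dots,100\}$.
\end{enumerate}
In (A2), ``increasing'' is meant strictly, as in the original proof. Section~\ref{sec:flat} shows that flat pieces can also be allowed.

\begin{theorem}\label{thm:main}
Under (A1)--(A4), the parameters $g^\star,\bb,a,\nu,\sigma^2,\delta,d^2$ of the model \eqref{eq:model}--\eqref{eq:law} are identifiable. The same holds when (A4) is relaxed to $2<\nu<\infty$.
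\end{theorem}

\section{Proof of the Identifiability Theorem}\label{sec:proof}

Let $\nu>2$ and put $V=U^{-1/2}$. For $r>0$, the Gamma integral gives
\begin{equation}\label{eq:gamma}
\E(V^r)=(\nu/2)^{r/2}\,\frac{\Gamma((\nu-r)/2)}{\Gamma(\nu/2)}\quad\text{if }r<\nu,
\qquad \E(V^r)=\infty\quad\text{if }r\ge\nu.
\end{equation}
Fix one tooth, with covariate $X$, and drop its subscript. By \eqref{eq:def}, we may write its two responses as
\begin{equation}\label{eq:pair}
\begin{aligned}
Y^P&=m(X)+\delta W+V(dZ_1+\sigma Z_2),\\
Y^C&=a\,m(X)+\delta W+V(dZ_1+\sigma Z_3),
\end{aligned}
\qquad W=V|Z_0|+h(\nu),
\end{equation}
where $Z_0,\dots,Z_3$ are standard normal and $V,Z_0,\dots,Z_3$ are independent. By \eqref{eq:gamma}, every term has finite variance. Taking $r=1$ and using $\E|Z_0|=\sqrt{2/\pi}$ gives $\E(W)=0$, so
\begin{equation}\label{eq:means}
\E(Y^P)=m(X),\qquad \E(Y^C)=a\,m(X).
\end{equation}

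\subsection{The Random Effect and the Residuals}

\begin{lemma}\label{lem:errors}
The law of $(Y^P,Y^C)$ at any single $X$ determines $\nu$, $\sigma^2$, $\delta$ and $d^2$.
\end{lemma}

\begin{proof}
Let $D=|Y^P-Y^C-\E(Y^P-Y^C)|$. By \eqref{eq:pair}, $D=\sigma VT$ with $T=|Z_2-Z_3|$. We claim that
\begin{align}
\sup\{r>0:\E(D^r)<\infty\}&=\nu,\label{eq:nu}\\
\E(D)&=\sigma\,\E(V)\,\E(T),\label{eq:sigma}\\
\Cov(Y^P,D)&=\delta\,\sigma\,\E|Z_0|\,\E(T)\Var(V),\label{eq:delta}\\
\Cov(Y^P,Y^C)&=d^2\,\E(V^2)+\delta^2\Var(W).\label{eq:d}
\end{align}

First, $\E(D^r)=\sigma^r\E(V^r)\E(T^r)$ and $0<\E(T^r)<\infty$. Together with \eqref{eq:gamma}, this gives \eqref{eq:nu} and \eqref{eq:sigma}.

Second, reversing the signs of $Z_1,Z_2,Z_3$ preserves the joint law, fixes $D$ and negates $V(dZ_1+\sigma Z_2)$. These two variables are therefore uncorrelated, and
\[
\Cov(Y^P,D)=\delta\sigma\Cov(V|Z_0|,\,VT)=\delta\sigma\,\E|Z_0|\,\E(T)\left\{\E(V^2)-(\E V)^2\right\},
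\]
which is \eqref{eq:delta}.

Third, $W,VZ_1,VZ_2,VZ_3$ are centered and pairwise uncorrelated, because the product of any two contains an independent factor $Z_k$ of mean zero. Expanding \eqref{eq:pair} gives \eqref{eq:d}.

The left sides of \eqref{eq:nu}--\eqref{eq:d} depend only on the law of $(Y^P,Y^C)$. Equation \eqref{eq:nu} determines $\nu$, and with it the laws of $V$ and $W$. Then \eqref{eq:sigma} determines $\sigma$, \eqref{eq:delta} determines $\delta$, and \eqref{eq:d} determines $d^2$. In each case the coefficient of the new unknown is positive, since $V$ is positive and not constant.
\end{proof}

\subsection{The Single Index Function}

\begin{lemma}\label{lem:index}
Under (A1)--(A3), the function $m$ on $S$ determines $\bb$ and $g^\star$.
\end{lemma}

\begin{proof}
Let $m(X)=g_1^\star(\bb_1^\top X)=g_2^\star(\bb_2^\top X)$ on $S$, and suppose that $v=\bb_1-\bb_2\ne0$. By (A3),
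\[
\bb_1^\top v=-\bb_2^\top v=1-\bb_1^\top\bb_2=\|v\|^2/2>0.
\]
Take an interior point $X_0$ of $S$ and $t>0$ with $X_0+tv\in S$. Moving from $X_0$ to $X_0+tv$ raises the first index, so $m(X_0+tv)>m(X_0)$. It lowers the second index, so $m(X_0+tv)\le m(X_0)$. This contradiction shows that $\bb_1=\bb_2$, and hence $g_1^\star=g_2^\star$ on the index range.
\end{proof}

The two lemmas now give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The law of the responses determines the law of the pair \eqref{eq:pair} for every $X\in S$. Lemma~\ref{lem:errors} yields $\nu,\sigma^2,\delta$ and $d^2$. By \eqref{eq:means}, the functions $m$ and $am$ are determined on $S$, so Lemma~\ref{lem:index} yields $\bb$ and $g^\star$. Finally, $m$ is not constant, since it strictly increases in the direction $\bb$ from an interior point. Hence $m(X)\ne0$ for some $X\in S$, and there $a=\E(Y^C)/\E(Y^P)$.
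\end{proof}

\subsection{Links with Flat Pieces}\label{sec:flat}

Theorem~\ref{thm:main} also holds for continuous non-decreasing links, provided that $m$ is not constant on $S$. The proviso cannot be dropped, because the link $g^\star\equiv0$ gives the same law for all $\bb$ and $a$.

Only the choice of $X_0$ in Lemma~\ref{lem:index} changes. The interior of $S$ is convex and dense in $S$, and $m$ is continuous, so there are interior points $X',X''$ with $m(X')<m(X'')$. Necessarily $\bb_1^\top X'<\bb_1^\top X''$. Let $X_0$ be the last point of the segment from $X'$ to $X''$ at which $m$ equals $m(X')$. Then $X_0$ is interior, $X_0\ne X''$, and $m>m(X_0)$ on the rest of the segment. By monotonicity, $g_1^\star(u)>g_1^\star(\bb_1^\top X_0)$ whenever $u>\bb_1^\top X_0$. This is the only strict inequality for a link that the proof of Lemma~\ref{lem:index} uses.

\section{Conclusion}\label{sec:conclusion}

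Identifiability of the skew-$t$ single-index mixed-effects model follows from the four identities \eqref{eq:nu}--\eqref{eq:d} and a comparison of the mean at two points. The covariance \eqref{eq:delta} replaces the third-moment calculation, the cubic, the computer check and Cardano's formula.

The argument relies on two responses that share an intercept and a latent scale. The model always supplies such a pair, and no proof can use less: by \eqref{eq:pair}, the law of a single response depends on $d^2$ and $\sigma^2$ only through their sum. We have kept condition (A1), so, like the original theorem, our result does not address the identification of the index from categorical covariates. Lemma~\ref{lem:errors}, however, holds for any design.

\end{document}
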